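# Exact conditions for convergence of trust region algorithms for nonsmooth optimization without bounded iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan's trust region algorithms for minimizing $h(f(x))$, where $h$ is convex, are known to converge when the second derivative approximations grow linearly, provided that the iterates are bounded. The effect of removing this proviso is determined. For objective functions that are bounded below, with $h$ Lipschitz on its level sets, a series condition is given that is necessary and sufficient to guarantee that the stationarity measure tends to zero along a subsequence. Linear growth remains safe when $f$ is cubic. It can fail on an $\ell_1$ problem with quartic residuals in four variables, even with exact steps and positive semidefinite matrices.

## 1. Introduction

We consider the minimization of $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex, $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$, and $F$ is bounded below. The symbol $\|\cdot\|$ denotes the 2-norm. The algorithms are those of Yuan (1985). Given a point $x_k$, a step-bound $\Delta_k>0$ and a symmetric matrix $B_k$, let
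$$\ell_k(d)=h(f(x_k)+J(x_k)d),\qquad \phi_k(d)=\ell_k(d)+\tfrac12d^TB_kd .$$
The trial step satisfies $\|d_k\|\le\Delta_k$ and
$$\mathrm{pred}_k:=\phi_k(0)-\phi_k(d_k)\ge c_1\max_{\|d\|\le\Delta_k}[\phi_k(0)-\phi_k(d)].\tag{1.1}$$
Put $\mathrm{ared}_k=F(x_k)-F(x_k+d_k)$. The step is accepted ($x_{k+1}=x_k+d_k$) if $\mathrm{ared}_k\ge c_2\,\mathrm{pred}_k$, and rejected ($x_{k+1}=x_k$) if $\mathrm{ared}_k\le0$. Either decision is permitted in between. The iteration is called *successful* if $\mathrm{ared}_k\ge c_3\,\mathrm{pred}_k$. The new step-bound obeys
$$\begin{aligned}
c_4\|d_k\|&\le\Delta_{k+1}\le c_5\Delta_k&&\text{if the iteration is unsuccessful,}\\
\|d_k\|&\le\Delta_{k+1}\le c_6\Delta_k&&\text{if it is successful and $d_k$ is a local solution of the subproblem,}\\
\Delta_k&\le\Delta_{k+1}\le c_6\Delta_k&&\text{otherwise,}
\end{aligned}\tag{1.2}$$
and no step-bound exceeds a constant $\bar\Delta$. Here $0<c_1<1$, $0<c_2<c_3<1$ and $0<c_4\le c_5<1\le c_6$. By convergence we mean
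$$\liminf_{k\to\infty}\psi(x_k)=0,\qquad \psi(x)=F(x)-\min_{\|d\|\le1}h(f(x)+J(x)d).\tag{1.3}$$

Throughout, $\{b_k\}$ is a nondecreasing sequence with $b_1\ge1$, and
$$\|B_k\|\le\beta b_k\quad\text{for all }k\tag{1.4}$$
for some constant $\beta\ge1$. Yuan (1985, Theorem 2.5) proves that (1.3) holds if $\sum1/b_k=\infty$ and $\{x_k\}$ is bounded. Unless $F$ has bounded level sets, the second hypothesis generally cannot be checked before the calculation.

The series $\sum1/b_k$ comes from the smooth analysis of Powell (1984), where the gradient is uniformly continuous. Later results for unbounded matrices use Lipschitz-type bounds that are uniform over the iterates (Powell, 2010; Leconte and Orban, 2023; Diouane, Habiboullah and Orban, 2024; Rieussec and Bastin, 2026). Diouane, Habiboullah, Khouna and Orban (2026) let the Lipschitz constant grow with the norm of the gradient. These hypotheses need not hold for polynomial or exponential residuals, whose curvature can be unbounded on a set where the gradient is bounded. To our knowledge, the permissible growth of $B_k$ on such problems has not been determined.

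Our sufficient condition assumes that
$$h\text{ is Lipschitz on each of the sets }\{u:h(u)\le c\}.\tag{1.5}$$
This covers norms, polyhedral functions and the sum of squares.

Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing. We say that $f$ has *order* $\Lambda$ if for each $\varepsilon>0$ there is a $C\ge1$ such that
$$\|J(x+d)-J(x)\|\le\varepsilon\quad\text{whenever}\quad\|d\|\le\frac1{C\Lambda(C\|x\|+C)}.\tag{1.6}$$
It is enough that the second derivatives at $x$ are bounded by $C_0\Lambda(C_0\|x\|+C_0)$ for some constant $C_0$. For $j\ge0$, let $N_j\le\infty$ be the number of indices $k$ with $2^j\le b_k<2^{j+1}$, and define
$$S(b,\Lambda)=\sum_{j=0}^\infty\ \inf_{R\ge0}\left[\frac R{2^j}+\frac{N_j}{2^j+\Lambda(R)}\right].\tag{1.7}$$

We prove that, under (1.4), convergence is guaranteed for all $h$ satisfying (1.5) and all $f$ of order $\Lambda$ **if and only if $S(b,\Lambda)=\infty$**. For constant $\Lambda$ this is the condition of Powell and Yuan. The following table lists the main special cases, and its last line shows what happens without (1.5).

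| | $h$ | $f$ | Necessary and sufficient condition |
|---|---|---|---|
| (i) | satisfies (1.5) | polynomial of degree $\le3$ | $\sum 1/b_k=\infty$ |
| (ii) | satisfies (1.5) | polynomial of degree $\le q$, where $q\ge4$ | $\sum (kb_k)^{-(q-2)/(q-1)}=\infty$ |
| (iii) | satisfies (1.5) | finite sums of terms $p(x)e^{a^Tx}$, $p$ polynomial | $\sum 1/(kb_k)=\infty$ |
| (iv) | satisfies (1.5) | continuously differentiable | $\{b_k\}$ bounded |
| (v) | any convex function | quadratic | $\{b_k\}$ bounded |

Thus, for degree $q\ge3$, growth like $k^p$ is safe exactly when $p\le1/(q-2)$. For exponential residuals, growth like $(\log k)^p$ is safe exactly when $p\le1$.

Sufficiency is proved in Section 2 and necessity in Section 3. The table is derived in Section 4.

## 2. The Result

In the three lemmas below we assume (1.4) and
$$\psi(x_k)\ge\delta\quad\text{for all }k,\tag{2.1}$$
where $0<\delta\le1$. The set of successful iterations is denoted by $\mathcal S$. The first lemma limits the distance that the iterates can travel. It needs neither (1.5) nor (1.6).

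**Lemma 2.1** *The series $\sum_{k\in\mathcal S}\min\{\Delta_k,1/b_k\}$ and $\sum_{k\ge1}\Delta_k/b_k$ are convergent.*

**Proof** We argue as in Lemmas 2.1 and 2.2 of Yuan (1985). Multiplying a vector that attains $\psi(x_k)$ by $r$ and using convexity, we obtain
$$\mathrm{pred}_k\ge c_1\left(\delta r-\tfrac12\|B_k\|r^2\right),\qquad0\le r\le\min\{1,\Delta_k\}.\tag{2.2}$$
The choice $r=\min\{\Delta_k,\delta/(\beta b_k)\}$ gives $\mathrm{pred}_k\ge\frac12c_1\delta r$. Since $F(x_k)$ is nonincreasing and bounded below, the first series converges.

Let $a_k=\Delta_k/b_k$. Then $a_k\le\max\{1,\bar\Delta\}\min\{\Delta_k,1/b_k\}$. Further, $a_{k+1}\le c_6a_k$ for $k\in\mathcal S$, and $a_{k+1}\le c_5a_k$ otherwise. Summation gives, for every $K$,
$$(1-c_5)\sum_{k\le K}a_k\le a_1+c_6\sum_{k\in\mathcal S}a_k<\infty.\qquad\square$$

Yuan's Lemma 2.3 bounds the length of an interior local solution from below in terms of $\sup\|J\|$. For polynomials that estimate would lose one degree. We avoid the loss by using the value of $\psi$ at the *next* point.

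**Lemma 2.2** *If (1.5) holds and $f$ has order $\Lambda$, then there are constants $C\ge1$ and $0<c\le1$ such that, for all $k$,*
$$\Delta_k\ge m_k:=\frac c{b_k+\Lambda(R_k)},\qquad R_k:=C\Big(1+\|x_1\|+\sum_{i<k}\Delta_i\Big).\tag{2.3}$$

**Proof** Let $L\ge1$ be a Lipschitz constant of $h$ on $\{h\le F(x_1)+2\}$. Then
$$h(u+u')\le h(u)+L\|u'\|\quad\text{if }h(u)\le F(x_1)+1\text{ and }L\|u'\|\le1,\tag{2.4}$$
because the segment from $u$ to $u+u'$ cannot leave that level set.

Put $\varepsilon=\frac14c_1(1-c_3)\delta$, and let $C$ be the constant of (1.6) for the tolerance $\varepsilon/L$. Define the nonincreasing sequence
$$r_k=\frac{\varepsilon}{\beta C\,[b_k+\Lambda(R_k)]}.$$
As $R_k\ge C\|x_k\|+C$, every $d$ with $\|d\|\le r_k$ satisfies
$$\|d\|\le1,\qquad\|B_k\|\,\|d\|\le\varepsilon,\qquad L\|J(x_k+d)-J(x_k)\|\le\varepsilon.\tag{2.5}$$
We show that $\|d_k\|\le r_k$ implies $\Delta_{k+1}\ge\Delta_k$.

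If $\|d_k\|\le r_k$, then (2.2) with $r=\|d_k\|$ gives $\mathrm{pred}_k\ge\frac12c_1\delta\|d_k\|$. Also
$$\ell_k(d_k)=F(x_k)-\mathrm{pred}_k-\tfrac12d_k^TB_kd_k\le F(x_1)+1.$$
Hence (2.4) and (2.5) give
$$F(x_k+d_k)\le\ell_k(d_k)+\varepsilon\|d_k\|.\tag{2.6}$$
It follows that $\mathrm{ared}_k\ge\mathrm{pred}_k-2\varepsilon\|d_k\|\ge c_3\,\mathrm{pred}_k$. So the iteration is successful and $x_{k+1}=x_k+d_k$.

By (1.2), the step-bound can now decrease only if $d_k$ is a local solution with $\|d_k\|<\Delta_k$. In that case $-B_kd_k\in\partial\ell_k(d_k)$. Let $e$, with $\|e\|\le1$, attain $\psi(x_{k+1})$. The subgradient inequality and (2.6) imply
$$\ell_k(d_k+e)\ge\ell_k(d_k)-\varepsilon\ge F(x_{k+1})-2\varepsilon .$$
By (2.5), the vectors $f(x_k)+J(x_k)(d_k+e)$ and $f(x_{k+1})+J(x_{k+1})e$ differ by at most $2\varepsilon/L$. Therefore (2.4) gives
$$\ell_k(d_k+e)\le F(x_{k+1})-\delta+2\varepsilon .$$
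These two inequalities require $\delta\le4\varepsilon$, which is false.

Consequently $\Delta_{k+1}\ge\min\{\Delta_k,c_4r_k\}$ on every iteration. By induction $\Delta_k\ge\min\{\Delta_1,c_4r_k\}$, which implies (2.3). $\square$

**Lemma 2.3** *Under the conditions of Lemma 2.2, $\sum_{k\ge1}m_k$ is convergent.*

**Proof** We use the counting argument of Powell (1984). The sequence $\{m_k\}$ is nonincreasing, and $\sum_{k\in\mathcal S}m_k<\infty$ by Lemmas 2.1 and 2.2. Choose a positive integer $p$ with $c_6c_5^{p-1}<1$.

If at most $k/p$ of the first $k$ iterations are successful, then
$$m_{k+1}\le\Delta_{k+1}\le\Delta_1(c_6c_5^{p-1})^{k/p},$$
and these terms have a finite sum. Otherwise $m_{k+1}\le m_i$, where $i$ is the $\lceil k/p\rceil$-th element of $\mathcal S$. Each element of $\mathcal S$ is used in this way at most $p$ times. $\square$

**Theorem 2.4** *Let $F$ be bounded below, let $h$ satisfy (1.5), and let $f$ have order $\Lambda$. If (1.4) holds and $S(b,\Lambda)=\infty$, then (1.3) holds.*

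**Proof** Suppose that (1.3) fails. After discarding finitely many iterations, which does not affect the divergence of (1.7), we have (2.1). Define
$$X_j=C\Big(1+\|x_1\|+\sum_{i:\,b_i<2^{j+1}}\Delta_i\Big).$$
Changing the order of summation and using Lemma 2.1, we find
$$\sum_j2^{-j}X_j\le2C(1+\|x_1\|)+4C\sum_i\Delta_i/b_i<\infty .$$
If $2^j\le b_k<2^{j+1}$, then $R_k\le X_j$. Therefore Lemma 2.3 gives
$$\sum_j\frac{N_j}{2^j+\Lambda(X_j)}\le\sum_k\frac2{b_k+\Lambda(R_k)}<\infty .$$
Thus $S(b,\Lambda)<\infty$, which is a contradiction. $\square$

## 3. The Example

In this section we fix any algorithm of Section 1 that solves its subproblems exactly and that, for some constant $c_7>1$, satisfies
$$\Delta_{k+1}\ge\min\{c_7\Delta_k,\bar\Delta\}\quad\text{if }\|d_k\|=\Delta_k\text{ and }\mathrm{ared}_k\ge\mathrm{pred}_k.\tag{3.1}$$
The usual doubling rules have this property. The value of $\Delta_1$ and all the other choices left open in Section 1 are arbitrary.

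Write $x=(\xi,y,t,z)$, and let $Y=\bar\Delta+2$. The example is the $\ell_1$ problem
$$F(x)=|Y+y|+|t|+|v|+|w(\xi)v|,\qquad v=z-t(y+2t),\tag{3.2}$$
where $w$ is smooth and $w(\xi)\ge\Lambda(\xi)$ for $\xi\ge0$. The least value of $F$ is zero, and it is attained.

The iterates will alternate between two kinds of motion. While $t=z=0$, large matrices steer them along the $\xi$ direction with very little change in $F$, which increases the weight $w(\xi)$. While $t>0$, they follow the curved surface $v=0$, and the weight keeps the accepted steps short. This gives $b_k$ time to grow. The short steps are an instance of the effect of Maratos (1978), which Yuan (1984) exhibited for trust region methods.

Let $W=1+w(\xi)$ and $\nu=\nabla v=(0,-t,-y-4t,1)^T$. All the iterates will satisfy
$$\xi\ge0,\qquad|y|\le\tfrac1{20},\qquad0\le t\le\tfrac1{20}.\tag{3.3}$$
At such a point the vector $\frac12(0,-1,0,-t)^T$ reduces the linearization of the first term of (3.2) by $\frac12$ and leaves the other linearizations unchanged. Hence
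$$\psi(x)\ge\tfrac12.\tag{3.4}$$
Inside the trust region, $\ell_k(d)$ is the sum of
$$\ell^0(d)=Y+y+d_y+|t+d_t|+|v+\nu^Td|$$
and the nonnegative *fourth term* $|w(\xi)(v+\nu^Td)+w'(\xi)vd_\xi|$. We omit the index $k$ where possible. The coordinate vectors of $y$ and $t$ are written $e_y$ and $e_t$.

**Lemma 3.1** *Suppose that (3.3) holds, $|v|\le\Delta/20$ and $B=0$. Then the subproblem has a unique solution $d$, and*
$$\|d\|=\Delta,\qquad d_\xi=0,\qquad v+\nu^Td=0,\qquad d_y\le-\Delta/3 .$$
*Either $d_t=-t$, or $-t<d_t\le-\Delta/3$. If $v^+$ is the value of $v$ at $x+d$, then*
$$\mathrm{pred}=|d_y|+|d_t|+W|v|,\qquad\mathrm{ared}=\mathrm{pred}-W|v^+|,\qquad|v^+|=|d_t|(|d_y|+2|d_t|).\tag{3.5}$$

**Proof** Any minimizer $d$ of $\ell^0$ in the trust region satisfies
$$\mu d=-(e_y+\sigma e_t+\lambda\nu),\qquad\mu\ge0,\qquad\mu(\Delta-\|d\|)=0.$$
Here $\sigma$ and $\lambda$ are subgradients of $|\cdot|$ at $t+d_t$ and at $v+\nu^Td$. Since $-\mu d_y=1-\lambda t\ge\frac{19}{20}$, we have $\mu>0$, $\|d\|=\Delta$ and $d_\xi=0$. The minimizers form a convex subset of a sphere, so there is only one.

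By (3.3), $(\mu\Delta)^2\le(1.05)^2+(1.25)^2+1<4$. Hence $d_y\le-\Delta/3$. If $v+\nu^Td$ were nonzero, then $\lambda$ would be its sign, and
$$\mu|v+\nu^Td|=\lambda\mu v-\lambda\nu^T(e_y+\sigma e_t)-\|\nu\|^2\le\tfrac2{20}+\tfrac6{20}-1<0 .$$
Thus $v+\nu^Td=0$. The fourth term therefore vanishes at $d$, so $d$ is also the unique solution of the subproblem.

Next, $|\mu d_t+\sigma|\le\frac14$. If $t+d_t<0$, then $\sigma=-1$ and $d_t>0$, which contradicts $t\ge0$. If $t+d_t>0$, then $\sigma=1$ and $d_t\le-\frac38\Delta$. Finally, (3.5) follows from the identity $v^+=v+\nu^Td-d_t(d_y+2d_t)$. $\square$

**Lemma 3.2** *There is a constant $G>6$, depending only on $c_3,\dots,c_6$, with the following property. Suppose that an iteration begins with*
$$\xi\ge0,\quad-\tfrac1{40}\le y\le0,\quad v=0,\quad t=\tau,\quad G/W\le\tau\le\min\{\Delta,\tfrac1{200}\},$$
*and that zero matrices are used from then on. Then a point with $t=z=0$ is reached after finitely many iterations, but not fewer than $\tau W/G$. Meanwhile $\xi$ is constant, (3.3) holds, and $y$ decreases by at most $5\tau$.*

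**Proof** We derive bounds that are valid as long as the hypotheses of Lemma 3.1 hold. These bounds imply the hypotheses at the next iteration, so the argument is inductive.

Put $D=W\Delta$, $V=W^2|v|$ and $V^+=W^2|v^+|$. Call a step *final* if $d_t=-t$, and *ordinary* otherwise. By (3.5),
$$\begin{aligned}
V^+&\le3D^2&&\text{always,}\\
V^+&\ge D^2/3&&\text{if the step is ordinary,}\\
V^+&\le V+2D&&\text{if the step is accepted,}\\
V^+&\le(1-c_3)(V+2D)&&\text{if the iteration is successful.}
\end{aligned}\tag{3.6}$$
Since $W\,\mathrm{pred}\ge D/3$, an iteration with $D\le(1-c_3)/9$ is successful. Initially $D\ge G$, and each step has length $\Delta$. Hence (1.2) gives
$$D\ge\gamma:=c_4(1-c_3)/9.\tag{3.7}$$

Until a step is accepted we have $V=0$ and $t=\tau$. A final step would then give $V^+\ge W\tau D/3>2D$, and would be rejected. So the first accepted step is ordinary. By (3.6), any accepted ordinary step has $D^2/3\le V+2D$, whence $D\le6+2\sqrt V$.

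Divide the iterations that precede the acceptance of a final step into groups, ending a group at each successful iteration. Suppose that a group begins with the value $V$. Its first accepted step has $D\le6+2\sqrt V$, and within the group each value of $D$ is at most $c_5$ times the previous one. By (3.6), the next group begins with a value that is at most
$$\Phi(V)=(1-c_3)\left[V+\frac{12+4\sqrt V}{1-c_5}\right].$$
The function $\Phi$ is increasing, and we can fix $V_*>0$ with $\Phi(V_*)\le V_*$. Every group therefore begins with $V\le V_*$, and every accepted ordinary step has $D\le D_*:=6+2\sqrt{V_*}$.

The step-bound increases only after successful iterations. Hence an accepted final step has $D\le c_6D_*$, and the following iteration has $D\le c_6^2D_*$. It also follows that $V\le3c_6^2D_*^2$ at all these iterations. Define
$$G=60c_6^2D_*^2/\gamma .$$
As $W\ge G$, inequality (3.7) gives $|v|/\Delta=V/(WD)\le1/20$.

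An ordinary step has length at most $3|d_t|$, so the accepted ordinary steps have total length at most $3\tau$. The accepted final step and the step after it each have length at most $G/W\le\tau$. Therefore $y$ decreases by at most $5\tau\le1/40$, while $0\le t\le\tau$. This completes the induction.

If no final step were accepted, then (3.7) would force infinitely many successful ordinary steps. Each would reduce $t$ by at least $\gamma/(3W)$, which is impossible. So $t$ becomes zero. This takes at least $\tau W/G$ iterations, because no accepted step is longer than $G/W$. On the next iteration Lemma 3.1 gives $d_t=0$, $v^+=0$ and $\mathrm{ared}=\mathrm{pred}$. That step is accepted, and it yields $t=z=0$. $\square$

**Theorem 3.3** *Let $S(b,\Lambda)<\infty$. Apply to (3.2), from $x_1=0$, any algorithm of Section 1 that takes exact steps and satisfies (3.1). Then positive semidefinite matrices can be chosen so that $\|B_k\|\le b_k$ for all large $k$, and $\psi(x_k)\ge\frac12$ for all $k$.*

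**Proof** Choose $X_j\ge0$ such that
$$\sum_j\left[2^{-j}X_j+N_j/E_j\right]<\infty,\qquad E_j=2^j+\Lambda(X_j).$$
Replacing $X_j$ by $X_0+\dots+X_j$, we may assume that $\{X_j\}$ is nondecreasing. Let $K_j=N_0+\dots+N_j$. Kronecker's lemma gives $K_j/E_j\to0$. For a large integer $j_0$, put $N'_{j_0}=K_{j_0}$, and $N'_j=N_j$ for $j>j_0$. Then
$$\sum_{j\ge j_0}\left[2^{-j}(j+X_j)+N'_j/E_j\right]\to0\quad\text{as }j_0\to\infty.\tag{3.8}$$

The calculation consists of stages $j=j_0,j_0+1,\dots$. Stage $j$ will begin and end with $t=z=0$, last for at least $N'_j$ iterations, and use matrices of norm at most $2^j$. During a stage $j>j_0$ we then have $k>K_{j-1}$, so $\|B_k\|\le2^j\le b_k$.

Steps are prescribed by the following device. Suppose that $\|d\|\le\Delta$, that the fourth term vanishes at $d$, and that $g\in\partial\ell^0(d)$ satisfies $g^Td<0$. The matrix
$$B=\frac{gg^T}{|g^Td|}+I-\frac{dd^T}{\|d\|^2}\tag{3.9}$$
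is positive definite and satisfies $Bd=-g$. With this matrix, $d$ is the unique solution of the subproblem.

Let $\eta=2^{1-j}$, where $j_0$ is so large that $\eta\le\bar\Delta/2$. At a point with $t=z=0$ we define a *flat step* as follows. If $\Delta<\eta$, take $B=0$, which gives $d=-\Delta e_y$. Otherwise use (3.9) with
$$g=e_y,\qquad d=\big(\sqrt{\Delta^2-\eta^2},\,-\eta,\,0,\,0\big)^T,$$
so that $\|B\|\le2^{j-1}+1\le2^j$. In both cases $\|d\|=\Delta$ and $\mathrm{ared}=|d_y|\ge\mathrm{pred}$. Thus the step is accepted, (3.1) applies, and $t=z=0$ still holds.

Stage $j$ starts with flat steps, which continue until $\Delta=\bar\Delta$ and $\xi\ge X_j$. Those with $\Delta<\eta$ reduce $y$ by at most $\eta c_7/(c_7-1)$ altogether. There are $O(j)$ steps with $\eta\le\Delta<\bar\Delta$, and at most $1+2X_j/\bar\Delta$ with $\Delta=\bar\Delta$. The total reduction in $y$ is therefore $O(2^{-j}(j+X_j))$. The rest of the stage depends on the current value of $W$, which is at least $\Lambda(X_j)$.

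If $W\le2^j$, we take $N'_j$ more flat steps. They reduce $y$ by at most $\eta N'_j\le4N'_j/E_j$.

If $W>2^j$, we put
$$\tau=G\left(2^{-j}+N'_j/W\right)\le G\left(2^{-j}+2N'_j/E_j\right).$$
By (3.8) we may assume that $\tau\le\min\{\frac1{200},\bar\Delta/3\}$. We use (3.9) with
$$g=e_y+e_t,\qquad d=(0,-2\tau,\tau,y\tau)^T .$$
Here $\nu^Td=0$, $g^Td=-\tau$, $\tau\le\|d\|\le3\tau$ and $\|B\|\le2/\tau+1\le2^j$. Since $d_y+2d_t=0$, the new point has $v=0$ and $t=\tau$. Hence $\mathrm{ared}=\tau\ge\mathrm{pred}$, and the new step-bound is at least $\tau$. Moreover $\tau W\ge G(1+N'_j)$. We finish the stage with zero matrices. By Lemma 3.2, we return to $t=z=0$ after at least $N'_j$ iterations. This part of the stage reduces $y$ by at most $7\tau$.

The reduction in $y$ over all the stages is thus at most a constant multiple of the sum (3.8), the constant being independent of $j_0$. We take $j_0$ so large that this bound is at most $1/40$. Then each use of Lemma 3.2 is justified, (3.3) always holds, and (3.4) proves the theorem. $\square$

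We must also check that the residuals of (3.2) can be given order $\Lambda$. If $\Lambda(R)=(1+R)^{q-2}$, we take $w(\xi)=(1+\xi)^{q-2}$, and $f$ is a polynomial of degree $q$. If $\Lambda(R)=e^R$, we take $w(\xi)=e^\xi$. For general $\Lambda$, let
$$w(\xi)=\int_0^1\Lambda(\max\{0,\xi+s\})\rho(s)\,ds,$$
where $\rho$ is a $C^\infty$ probability density supported in $[0,1]$. Then $w$, $w'$ and $w''$ are $O(\Lambda(|\xi|+1))$. We multiply the fourth residual by a compactly supported $C^\infty$ function of $(y,t,z)$ that equals one on the ball of radius $2\bar\Delta+2$. This changes nothing near the iterates and trial points, and the resulting $f$ is $C^\infty$ and has order $\Lambda$. Hence the condition of Theorem 2.4 is necessary for every $\{b_k\}$ and every $\Lambda$.

The weight can also be placed in $h$, which shows that (1.5) cannot be omitted.

**Theorem 3.4** *If $\{b_k\}$ is unbounded, then the conclusion of Theorem 3.3 holds for a problem in five variables in which $f$ is quadratic and $h$ is finite, convex and nonnegative.*

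**Proof** Let $\xi_j=j\bar\Delta\,[4+c_7/(c_7-1)]$, $p_j(\xi)=2\xi_j\xi-\xi_j^2$ and $w_j=2^j(1+K_j)$. Introduce a variable $\zeta$, take $f=(Y+y,t,v,\xi,\zeta)^T$, and replace the last term of (3.2) by
$$h_0(v,\xi,\zeta)=\max\Big\{0,\ \sup_{j\ge0}w_j\big(|v|+p_j(\xi)-\zeta\big)\Big\}.$$
This function is convex, and it is finite because $p_j(\xi)\to-\infty$ as $j\to\infty$.

Let $\Gamma$ be the curve $\zeta=\max_jp_j(\xi)$, $\xi\ge0$. On $\Gamma$ we have $h_0=0$ when $v=0$. If $|\xi-\xi_j|\le\bar\Delta$ and $i\ne j$, then
$$p_j(\xi)-p_i(\xi)=(\xi-\xi_i)^2-(\xi-\xi_j)^2\ge8\bar\Delta^2 .$$
So on this part of $\Gamma$ we have $h_0=w_j|v|$ whenever $|v|\le3\bar\Delta^2$, which covers all the values allowed by (3.5). Lemmas 3.1 and 3.2 therefore hold there, with $W=1+w_j$ and $d_\zeta=0$.

We repeat the last proof with $X_j=\xi_j$. The only change is that the displacement of length $\sqrt{\Delta^2-\eta^2}$ in a flat step is now a chord of $\Gamma$, in the direction of increasing $\xi$. The new fourth term is again nonnegative and vanishes at each prescribed step.

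In any stage, the flat steps with $\Delta<\bar\Delta$ have total length at most $\bar\Delta c_7/(c_7-1)$. By induction, the flat steps of stage $j$ end with $\xi_j\le\xi\le\xi_j+\bar\Delta$. The length of $\Gamma$ up to this point is $O(j^2)$, so they reduce $y$ by $O(j^22^{-j})$. Further, $W>2^j$ and $\tau\le2G2^{-j}$. The total reduction in $y$ is again at most $1/40$ for large $j_0$, and (3.4) is unchanged. $\square$

## 4. Special Cases

It remains to evaluate the series (1.7).

**Lemma 4.1** *If $\Lambda(R)=O(1+R)$, then $S(b,\Lambda)$ is finite exactly when $\sum1/b_k$ is. In each of the following cases, $S(b,\Lambda)$ is finite exactly when $\sum(kb_k)^{-\theta}$ is:*

*(a) $\Lambda(R)=(1+R)^a$, where $a>1$, and $\theta=a/(a+1)$;*

*(b) $\Lambda(R)=e^R$ and $\theta=1$.*

**Proof** The sum $S(b,\Lambda)$ is finite if and only if there are $X_j\ge0$ for which both
$$\alpha_j=2^{-j}(1+X_j)\quad\text{and}\quad\omega_j=N_j/(2^j+\Lambda(X_j))$$
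are summable. If $\Lambda(R)=O(1+R)$, this forces $\Lambda(X_j)=O(2^j)$, so $\sum2^{-j}N_j<\infty$. The latter condition is equivalent to $\sum1/b_k<\infty$. The converse follows by taking $X_j=0$.

For the other cases, let $H(K)=\sum_{k\le K}k^{-\theta}$. This function is nondecreasing and subadditive, so
$$H(N_j)\le H(K_j)\le\sum_{i\le j}H(N_i).$$
Also $b_k^{-\theta}$ is comparable to $\sum_{j:\,k\le K_j}2^{-\theta j}$. Hence $\sum(kb_k)^{-\theta}$ is comparable to $\sum2^{-\theta j}H(K_j)$, and it converges if and only if
$$\sum_j2^{-\theta j}H(N_j)<\infty.\tag{4.1}$$

In case (a), $H(N)$ is comparable to $N^{1-\theta}$. The choice $R=(2^jN_j)^{1-\theta}$ bounds the $j$-th term of (1.7) by $2\cdot2^{-\theta j}N_j^{1-\theta}$, so (4.1) implies that $S(b,\Lambda)$ is finite. Conversely, the identity $N_j=\omega_j2^j+\omega_j\alpha_j^a2^{aj}$ gives
$$2^{-\theta j}N_j^{1-\theta}\le\omega_j^{1-\theta}2^{(1-2\theta)j}+\omega_j^{1-\theta}\alpha_j^\theta .$$
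The right hand side is summable, because $\theta>\frac12$ and the last term is at most $\omega_j+\alpha_j$.

In case (b), $H(N)$ is comparable to $\log(1+N)$. If (4.1) holds, then the choice $R=j+\log(1+N_j)$ makes (1.7) finite. Conversely, $\omega_j\le1$ for large $j$, so $\log(1+N_j)\le X_j+j+2$, and (4.1) follows. $\square$

**Corollary 4.2** *For each line of the table in Section 1, the stated condition is necessary and sufficient for (1.3) to hold on all runs satisfying (1.4), for all $n$ and $m$ and all problems of that line with $F$ bounded below.*

**Proof** In lines (i)–(iii), $f$ has order $1+R$, $(1+R)^{q-2}$ and $e^R$ respectively. Sufficiency follows from Theorem 2.4 and Lemma 4.1. Necessity in (ii) and (iii) follows from Theorem 3.3 and Lemma 4.1. For necessity in (i), take $F(x)=|x|$, $B_k=b_k$ and $x_1=1+\sum1/b_k$. The exact steps have length at most $1/b_k$, so $\psi(x_k)=1$ for all $k$.

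For lines (iv) and (v), suppose that $\{b_k\}$ is bounded and that (1.3) fails. Lemma 2.1 gives $\sum\Delta_k<\infty$, so the iterates are bounded. This contradicts Yuan's theorem.

Now suppose that $\{b_k\}$ is unbounded. Theorem 3.4 deals with (v). For (iv), every $N_j$ is finite, so we can choose $\Lambda$ with $\Lambda(j)\ge2^jN_j$. Setting $R=j$ in (1.7) shows that $S(b,\Lambda)<\infty$, and Theorem 3.3 applies. $\square$

In particular, the bounded iterates in Yuan's theorem are essential for the quartic problem (3.2) with $w(\xi)=(1+\xi)^2$. On this problem $\|B_k\|=O(\sqrt k\,)$ ensures convergence, but $\|B_k\|=O(k^p)$ does not for any $p>\frac12$.

The necessity statements concern bounds on $\|B_k\|$, and the matrices in the examples are not generated by a particular updating formula. The examples are nonsmooth and have at least four variables. We do not claim that the same conditions are necessary for smooth objective functions or for $n\le3$.
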